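\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}

\title{The optimal width of Venn--Abers regression intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Inductive Venn--Abers regressors output intervals containing a perfectly calibrated estimate of the Winsorized test label. The width of these intervals scales with the range of the calibration labels, which tends to infinity in unbounded regression. We construct a randomized regressor with the same finite-sample, distribution-free validity for which the range is replaced, asymptotically, by twice the variance of the noise divided by its mean absolute deviation. We prove this, together with a matching lower bound, in two settings. When the base predictions are ideal, the lower bound covers regressors that stay close to isotonic regression and whose calibrated estimate does not depend on the unknown distribution. When there are no objects, it covers all valid regressors and shows that the Venn--Abers width is optimal only for binary labels.
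\end{abstract}

\section{Introduction}

This paper asks how much imprecision is needed for distribution-free calibration in regression. Our starting point is the inductive Venn--Abers regressor (IVAR) of \citet{PV26}. It outputs an interval that contains a \emph{selector} $S$ satisfying $\E(Y'\mid S)=S$, where $Y'$ is the test label $Y$ clipped to the range of the calibration labels (possibly with a few extreme ones removed). The only assumption is that the examples are IID.

The IVAR tries the two most extreme values of $Y'$ and refits isotonic regression for each. So its width is about $\Gamma/N$, where $\Gamma$ is the length of the range and $N$ is the number of examples that isotonic regression pools with the test example. \citet[Appendix~A.2]{PV26} point out that their selector attains both end-points, and so the interval is tight for that selector. In their experiments they obtain markedly shorter intervals by clipping more heavily, which makes $Y'\ne Y$ more likely.

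We show that the interval is far from tight once other selectors are allowed. For noise $\xi$, the role of $\Gamma$ should be played by the \emph{effective range}
\begin{equation}\label{eq:rho}
  \rho:=\frac{2\sigma^2}{\alpha},
  \qquad\text{where }\sigma^2:=\E\xi^2\text{ and }\alpha:=\E|\xi|.
\end{equation}
For two-valued noise, $\rho$ is the distance between the two values, so there is nothing to gain in binary classification. For Gaussian noise, $\rho=\sqrt{2\pi}\,\sigma$, whereas $\Gamma\to\infty$.

We have three results. First, we define a regressor, the \emph{sign IVAR}, which is exactly valid for the same $Y'$ under every distribution and for every sample size (Theorem~\ref{thm:validity}). Second, when the base predictions are the true regression function, it shortens the IVAR's intervals by the factor $\Gamma/\rho$, and no regressor in a wide class does better (Theorems~\ref{thm:upper} and~\ref{thm:lower}). And third, when there are no objects, the optimal expected width among all valid regressors is $(\rho+o(1))/k$, where $k$ is the size of the calibration set (Theorem~\ref{thm:no-objects}). Our results about widths are asymptotic, and we make no claims about small calibration sets.

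\section{Comparisons with Literature}

Venn predictors are due to \citet{VSN04}, and Venn--Abers predictors to \citet{VP14}. They were extended to real-valued labels and general loss functions by \citet{LA24,LA25}. All these methods, like the IVAR, report the values that an in-sample calibrated fit takes as the test label varies over a set of candidates.

The closest work on widths in regression is \citet{GZ26}. They let the test label vary over a prediction set, obtaining an interval that contains a calibrated prediction with a prescribed probability, and they prove that its width tends to zero under structural assumptions. For histogram binning, their width is exactly the length of the prediction set divided by the size of the bin. With unbounded noise, that length tends to infinity as the probability of error tends to zero. Our widths contain no such factor, even when the probability of $Y'\ne Y$ is at most $2/(k+1)$.

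In the binary case, \citet{RBRS26} study the degrees of freedom and calibration of isotonic regression, and \citet{M26} gives an oracle inequality for Venn--Abers predictors. \citet[Theorem~2]{VP14} show that every deterministic predictor with an invariant perfectly calibrated selector contains a Venn predictor; we use their completeness argument in the proof of Theorem~\ref{thm:lower}. We are not aware of earlier sharp lower bounds on the width of regression intervals.

Several of our tools are borrowed. Randomizing a forecast to improve its calibration is an established idea \citep{KF08}. In particular, \citet{HWY25} use the Laplace mechanism of \citet{DMNS06} to turn a small distance to calibration into a small expected calibration error. We add a correction that makes calibration exact at the least possible cost in width. Our lower bounds use Lipschitz test functions, as in the duality theory of \citet{BGHN23}, and the covariance between a label and its fitted value, as in the theory of degrees of freedom \citep{MW00,E04}.

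\section{Sign Venn--Abers Regressors}
\label{sec:definitions}

We fix a prediction rule $R:\mathbf{X}\to\R$, obtained from a proper training set that plays no further role, and integers $m\ge1$ and $k>2m$. The calibration examples are $(X_i,Y_i)$, $i=1,\dots,k$. The test example $(X,Y)$ has index $n:=k+1$. The \emph{base predictions} are $r_i:=R(X_i)$ and $r:=R(X)$. Let $Y_{(1)}\le\dots\le Y_{(k)}$ be the sorted calibration labels. For $y\in\R$ we write $y'$ for the nearest point to $y$ in $[Y_{(m)},Y_{(k-m+1)}]$, and we set
\[
  \Gamma:=Y_{(k-m+1)}-Y_{(m)}.
\]
The \emph{Winsorized test label} is $Y'$; for IID examples, $\Prob(Y'\ne Y)\le2m/n$.

\subsection{The IVAR}

To \emph{Winsorize} a sequence of labels is to clip them at the $(m+1)$th smallest and the $(m+1)$th largest of them. Given a postulated test label $y$, append $(X,y)$ to the calibration set, Winsorize the $n$ labels of this \emph{augmented sequence}, and call the results $y_1,\dots,y_n$; notice that $y_n=y'$. Fit isotonic regression to these labels and the base predictions, and let $f_y$ be the fitted value for the test example. The level sets of the fit are called \emph{blocks}. The fitted value on a block is the mean of the $y_i$ in it.

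As shown in \citet[Appendix~A.2]{PV26}, the IVAR outputs
\[
  [\hat y_*,\hat y^*]=\Bigl[\min_y f_y,\ \max_y f_y\Bigr],
\]
and its calibrated selector is $f_Y$. We denote its width by $W:=\hat y^*-\hat y_*$.

\subsection{The sign IVAR}

The selector $f_Y$ moves in proportion to the test residual. We will replace it by one that essentially depends only on the sign of that residual. Set $h:=1/(\sqrt{k}\ln k)$, and let $\zeta$ have the Laplace density $\phi(z):=\e^{-|z|}/2$.

The following recipe assigns a probability measure $\widetilde Q_i$ on $\R$ to each example $i$ of an augmented sequence. It is applied to each block separately; $f$ is the fitted value on the block, and $\av$ is the average over the block.
\begin{enumerate}
\item
  Set $e_i:=y_i-f$, $\hat\alpha:=\av_i|e_i|$, $\hat p:=\av_i\ind\{e_i>0\}$, and $\psi_i:=\ind\{e_i>0\}-\hat p$.
\item
  For each $i$ in the block, delete example $i$ from the original augmented sequence, Winsorize the remaining $k$ labels, and let $\ell_i$ be their mean over the other members of the block. (The block is not recomputed.) Set $d_i:=\av_j\ell_j-\ell_i$ and $\Delta:=\max_i|d_i|$. For a block of size $1$, set $d_i:=0$.
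\item
  Call the block \emph{regular} if $6\Delta\le h\le\hat\alpha/12$. If it is not regular, let every $\widetilde Q_i$ be the point mass at $f$ and stop.
\item
  Let $Q_i$ be the distribution of $f+\tau(h\zeta-d_i)$, where
  \[
    \tau(x):=
    \begin{cases}
      x & \text{if $|x|\le\hat\alpha/12$}\\
      (\hat\alpha/12+h)\sign x & \text{otherwise.}
    \end{cases}
  \]
\item
  Define the signed measure $\nu(ds):=\av_j(y_j-s)Q_j(ds)$ and set
  \begin{equation}\label{eq:correction}
    \widetilde Q_i:=Q_i-\frac{2\psi_i}{\hat\alpha}\,\nu.
  \end{equation}
\end{enumerate}
Thus $Q_i$ is, essentially, a leave-one-out prediction with noise added, $\nu$ is its miscalibration, and \eqref{eq:correction} removes the miscalibration using the signs of the residuals. We check in Appendix~\ref{app:validity} that each $\widetilde Q_i$ is a probability measure.

For a postulated label $y$, set $G_y(s):=\widetilde Q_n((s,\infty))$. The \emph{sign IVAR} draws one number $\omega$ uniformly from $(0,1)$ and outputs
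\[
  \Bigl[\inf_y S_y,\ \sup_y S_y\Bigr],
  \qquad\text{where }S_y:=\inf\{s: G_y(s)\le\omega\}.
\]
The end-points are universally measurable, being extrema over $y$ of Borel functions of the labels, the base predictions, $\omega$, and $y$.

\section{Validity}

A \emph{regressor} maps the calibration set, the test object, and an independent uniform random number $\omega$ to a bounded interval $[v_*,v^*]$. A \emph{selector} is any random variable that belongs to this interval. The regressor is \emph{valid} if, whenever the examples are IID with integrable labels, it has a selector $S$ such that $\E(Y'\mid S)=S$ a.s.

This definition allows the selector to depend on the data-generating distribution. We say that the regressor is \emph{universally valid} if one measurable function of the $n$ examples and $\omega$ serves as such a selector for all distributions. The IVAR is universally valid.

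\begin{theorem}\label{thm:validity}
  For any prediction rule and any $k>2m$, the sign IVAR is universally valid, with the selector $S_Y$.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}.

\section{Optimal Widths}

From now on $m$ is fixed and $k\to\infty$. We write $V:=v^*-v_*$ for the width of the regressor under discussion and $M$ for its midpoint. The expectation restricted to an event $\Omega$ is denoted by $\E(\,\cdot\,;\Omega)$.

\subsection{Ideal base predictions}
\label{subsec:ideal}

\citet[Sect.~9]{PV26} propose studying their regressors when the base predictions are the true regression function. We make this precise as follows. Let $Y=r+\xi$, where $\xi$ is independent of $X$, $\E\xi=0$, and $\Prob(\xi=0)=0$. Let $r$ and $\xi$ have finite moments of all orders. Finally, let $r$ have a density that is bounded away from $0$ and $\infty$ on a neighbourhood of a compact interval $I$ of positive length. For a fixed weight vector, this covers, e.g., their linear Gaussian, bounded logistic, and outlier contamination datasets. (It would be enough for the base predictions to be a strictly increasing function of the regression function, since only their order is used.)

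Our benchmark is the IVAR's expected width per unit of range,
\[
  \delta_k:=\E(W/\Gamma;\,r\in I).
\]
We will see that $\delta_k=k^{-2/3+o(1)}$. The \emph{overhang} of a regressor is the distance by which its interval sticks out of the IVAR's:
\[
  D:=\max(\hat y_*-v_*,\ v^*-\hat y^*,\ 0).
\]

\begin{theorem}\label{thm:upper}
  The sign IVAR satisfies $\E D=o(k^{-1/2})$ and
  \[
    \E(V;\,r\in I)\le(\rho+o(1))\,\delta_k.
  \]
\end{theorem}

The sign IVAR's interval need not lie inside the IVAR's. However, the overhang is negligible compared with the statistical error of isotonic regression, which is of order $k^{-1/3}$. So the two regressors make the same prediction to first order. The next theorem says that the constant $\rho$ cannot be improved for regressors of this kind.

\begin{theorem}\label{thm:lower}
  Every sequence of universally valid regressors with $\E D=O(k^{-1/3-\epsilon})$ for some $\epsilon>0$ satisfies
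  \[
    \E(V;\,r\in I)\ge(\rho-o(1))\,\delta_k.
  \]
\end{theorem}

In particular, Theorem~\ref{thm:lower} covers every universally valid way of shrinking the IVAR's intervals ($D=0$), and it shows that Theorem~\ref{thm:upper} holds with equality.

\begin{remark}
  Some condition of accuracy is needed in Theorem~\ref{thm:lower}. The IVAR based on a constant prediction rule is universally valid and has expected width $k^{-1+o(1)}$, but it ignores the objects.
\end{remark}

\begin{corollary}\label{cor:ratio}
  Let $V$ be the width of the sign IVAR. If the labels are unbounded, the ratio $\E(W;r\in I)/\E(V;r\in I)$ tends to infinity. If $r$ and $\xi$ are Gaussian, this ratio is
  \[
    (2+o(1))\sqrt{\frac{\var Y}{\pi\sigma^2}\,\ln k}.
  \]
\end{corollary}

\subsection{No objects}

When there are no objects ($|\mathbf{X}|=1$), both restrictions in Theorem~\ref{thm:lower} can be dropped. Let $P$ be a distribution of labels with mean $\mu$, no atom at $\mu$, and a finite moment of some order $\gamma>2+1/m$. Define $\rho$ by \eqref{eq:rho} with $\xi:=Y-\mu$. To exclude regressors tailored to $P$, we use the usual local minimax formulation. A sequence of distributions $P_k$ is \emph{local} if $\sup|dP_k/dP-1|\to0$.

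\begin{theorem}\label{thm:no-objects}
  The sign IVAR satisfies $\limsup_k k\E_{P_k}V\le\rho$ for every local sequence. For every sequence of valid regressors, there is a local sequence such that $\liminf_k k\E_{P_k}V\ge\rho$.
\end{theorem}

The IVAR here has $W\ge\Gamma/(k+1)$, and $\Gamma$ converges to the diameter of the support of $P$. Since $\E\xi_+=\E\xi_-=\alpha/2$, we have
\[
  \rho=\frac{\E\xi_+^2}{\E\xi_+}+\frac{\E\xi_-^2}{\E\xi_-}.
\]
This is at most that diameter, with equality only for two-valued $\xi$. Therefore, the IVAR attains the optimal constant if and only if the labels are binary.

\begin{remark}
  The constant has a simple informal explanation. Ignoring Winsorization, calibration gives
  \[
    \E(S-\mu)^2=\E\bigl((S-\mu)\xi\bigr)=\E\bigl((S-M)\xi\bigr)\le\frac{\alpha}{2}\E V,
  \]
  and the left-hand side cannot be much less than $\sigma^2/k$. The inequality is an equality when $S$ is the end-point indicated by the sign of $\xi$.
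\end{remark}

\section{Conclusion}

The range of the labels enters the width of Venn--Abers intervals because of the choice of selector. In the two settings of this paper, validity itself requires only the effective range $2\E\xi^2/\E|\xi|$.

Several questions remain open.
\begin{itemize}
\item
  Our choice of $h$ is made for asymptotic convenience, and when all blocks are irregular the sign IVAR coincides with the IVAR. A practical version would need a data-driven $h$ and a fast algorithm for the extrema over $y$.
\item
  We do not know whether Theorem~\ref{thm:lower} holds for selectors that depend on the data-generating distribution.
\item
  For heteroscedastic noise we expect $\rho$ to be replaced by its conditional version given $r$, but we have not proved this.
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $m$, $I$, and the data-generating distribution, but not on $k$.

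\subsection{Proof of Theorem~\ref{thm:validity}}
\label{app:validity}

Consider a regular block. Since $|d_i|\le\hat\alpha/12$ and the exponential distribution is memoryless, $\tau$ replaces each tail of $h\zeta-d_i$ by its conditional mean. So $Q_i$ has mean $f-d_i$. As $\av_i d_i=0$, we obtain $\nu(\R)=0$, and every $\widetilde Q_i$ has total mass $1$.

The densities of $h\zeta-d_i$ and $h\zeta-d_j$ differ by a factor of at most $\e^{2\Delta/h}\le\e^{1/3}<3/2$. Hence $Q_j\le\frac32Q_i$ for all $i$ and $j$. Let $q_j$ be the density of $Q_j$ with respect to $\av_iQ_i$, and let $q:=\min_jq_j$. Using $\av_je_j=0$, and $|s-f|\le\hat\alpha/6$ on the support of the $Q_j$, we get
\[
  \bigl|\av_j(y_j-s)q_j\bigr|
  \le|\av_je_jq_j|+|s-f|\av_jq_j
  \le\frac{\hat\alpha}{2}\cdot\frac{q}{2}+\frac{\hat\alpha}{6}\cdot\frac{3q}{2}
  =\frac{\hat\alpha}{2}\,q.
\]
As $|\psi_i|\le1$, it follows that
\begin{equation}\label{eq:dominated}
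  0\le\widetilde Q_i\le2Q_i.
\end{equation}
Furthermore, $\av_i(y_i-s)\psi_i=\av_ie_i\psi_i=\hat\alpha/2$ for every $s$. So
\[
  \av_i(y_i-s)\widetilde Q_i(ds)=\nu(ds)-\nu(ds)=0.
\]
The left-hand side also vanishes for an irregular block, because $\av_iy_i=f$.

The recipe treats the $n$ examples symmetrically. Given the bag (multiset) of the $n$ actual examples, the test example is a uniformly chosen element $i$ of it, $Y'=y_i$, and $S_Y\sim\widetilde Q_i$. Summing the last display over the blocks, weighted by their sizes, gives $\E(g(S_Y)(Y'-S_Y))=0$ for every bounded measurable $g$. \qed

\subsection{The width of the sign IVAR for given data}

In this subsection the calibration set and the test object are fixed, and $\E_\omega$ is the average over $\omega$. The quantities in the recipe refer to the block containing the test example, and so depend on $y$. For a regular block set
\[
  \kappa_y:=\frac{2}{\hat\alpha}\av_ie_id_i,\qquad
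  \kappa_y^+:=\frac{2}{\hat\alpha}\av_i|e_id_i|,\qquad
  t_y:=f_y-d_n+\psi_n\kappa_y.
\]

\begin{lemma}\label{lem:width}
  We always have $\E_\omega D\le Ch$, and so $\E_\omega V\le W+Ch$. If $W\le h$ and the test example's block is regular for every $y$, then
  \[
    \E_\omega V\le\sup_yt_y-\inf_yt_y+C\sup_y\left(\frac{\kappa^+_y\Delta}{h}+\frac{h^2}{\hat\alpha}\right).
  \]
\end{lemma}

\begin{proof}
  Write $z:=(s-f_y)/h$. By \eqref{eq:dominated} for regular blocks, and trivially for irregular ones,
  \begin{equation}\label{eq:tails}
    |G_y(s)-\ind\{z<0\}|\le C\e^{-|z|}.
  \end{equation}
  If $v^*>s$, then $\omega<\sup_yG_y(s)$; and if $v_*<s$, then $\omega\ge\inf_yG_y(s)$. Since $f_y\in[\hat y_*,\hat y^*]$, the probability of $D>t$ is at most $C\e^{-t/h}$, which proves the first statement. We also obtain
  \begin{equation}\label{eq:integral}
    \E_\omega V\le\int\Bigl(\sup_yG_y(s)-\inf_yG_y(s)\Bigr)\,ds.
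  \end{equation}

  Let $\Phi(z):=\Prob(\zeta>z)$. We claim that, for a regular block,
  \begin{equation}\label{eq:shift}
    \left|G_y(s)-\Phi\Bigl(\frac{s-t_y}{h}\Bigr)\right|
    \le C\left(\frac{\kappa^+_y\Delta}{h^2}+\frac{h}{\hat\alpha}\right)\e^{-|z|/2}.
  \end{equation}
  Notice that $|\kappa_y|\le\kappa_y^+\le2\Delta$, so that $|t_y-f_y|\le3\Delta\le h/2$. If $h|z|\ge\hat\alpha/12$, both terms on the left are within $C\e^{-|z|}\le C(h/\hat\alpha)\e^{-|z|/2}$ of $\ind\{z<0\}$, and the claim follows.

  If $h|z|<\hat\alpha/12$, then $Q_j((s,\infty))=\Phi(z+d_j/h)$ and
  \[
    \nu((s,\infty))=\av_je_j\Phi(z+d_j/h)-\av_j\int_{(s,\infty)}(u-f_y)\,Q_j(du).
  \]
  The last term is $O(h\e^{-|z|/2})$, because $\av_jQ_j$ has mean $f_y$ and tails as in \eqref{eq:tails}. For $|x|\le1$ we have $\phi(z+x)=\phi(z)+O(|x|\e^{-|z|})$. Together with $\av_je_j=0$ this gives
  \begin{align*}
    -\frac{2}{\hat\alpha}\av_je_j\Phi(z+d_j/h)
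    &=\frac{\kappa_y}{h}\phi(z)+O\Bigl(\frac{\kappa^+_y\Delta}{h^2}\e^{-|z|}\Bigr),\\
    \Phi\Bigl(\frac{s-t_y}{h}\Bigr)-\Phi(z+d_n/h)
    &=\frac{\psi_n\kappa_y}{h}\phi(z)+O\Bigl(\frac{\kappa^+_y\Delta}{h^2}\e^{-|z|}\Bigr).
  \end{align*}
  Substituting into \eqref{eq:correction} proves \eqref{eq:shift}.

  Finally, insert \eqref{eq:shift} into \eqref{eq:integral}. The main terms integrate to $\sup_yt_y-\inf_yt_y$. As $W\le h$, we have $\e^{-|z|/2}\le C\e^{-|s-\hat y_*|/(2h)}$ for all $y$, and the integral of this bound is $O(h)$.
\end{proof}

\subsection{Stability of isotonic regression}
\label{app:stability}

We now work under the assumptions of Sect.~\ref{subsec:ideal}, with $k$ large. The base predictions are a.s.\ distinct, and so are the labels. Our goal is to show that $f_y$ is usually almost linear in $y'$. We write $x\lesssim x'$ for $x\le k^{o(1)}x'$, and we call a probability \emph{negligible} if it is $O(k^{-j})$ for every $j$. Since all moments are finite, events of negligible probability can be ignored in the expectations below, by H\"older's inequality.

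\paragraph{The fit as a function of the test label}
In this paragraph the labels are not Winsorized. Number the calibration examples with base predictions above $r$ outwards from $r$, as $(r_j^+,Y_j^+)$, $j=1,2,\dots$. Do the same for those below $r$, obtaining $(r_j^-,Y_j^-)$. Let $s_j^+$ and $s_j^-$ be the fitted values when isotonic regression is applied to each side separately. Set
\begin{align*}
  A(s)&:=\sum_j(s-s_j^+)_+=\max_{j\ge0}\sum_{i\le j}(s-Y_i^+), & a(s)&:=\#\{j:s_j^+\le s\},\\
  B(s)&:=\sum_j(s_j^--s)_+=\max_{j\ge0}\sum_{i\le j}(Y_i^--s), & b(s)&:=\#\{j:s_j^-\ge s\}.
\end{align*}
The equalities follow from the description of isotonic regression by the greatest convex minorant \citep[Sect.~1.2]{BBBB72}, and $a(s)$ and $b(s)$ are the largest maximizers.

Isotonic regression subject to a constant bound is obtained by clipping the unconstrained fit. So if the test example has fitted value $f$, the other fitted values are
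\begin{equation}\label{eq:clipped}
  \max(s_j^+,f)\quad\text{and}\quad\min(s_j^-,f).
\end{equation}
The fitted values have the same sum as the labels, and so the test label equals $F(f)$, where
\[
  F(s):=s+A(s)-B(s).
\]
(This is a form of the switch relation; see \citealp{GJ14}.) The test example's block has size $N(f)$, where $N:=1+a+b$. The function $F$ is continuous, and $F'=N$ apart from finitely many points.

\paragraph{Localization}
Let $I^+$ be a compact interval that contains $I$ in its interior and on which the density of $r$ is bounded away from $0$ and $\infty$. A \emph{run} is a set of calibration examples that are consecutive in the order of their base predictions. There is a sequence $L=k^{o(1)}$, $L\to\infty$, such that the following event $\Omega_0$ fails with negligible probability:
\begin{enumerate}
\item[(a)]
  All $|r_i|\le L/2$, and every subinterval of $I^+$ of length $t\ge k^{-1/2}$ contains between $ckt$ and $Ckt$ of the $r_i$.
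\item[(b)]
  The sum of the $\xi_i$ over any run of length $j$ is at most $L\sqrt j/2$ in absolute value.
\item[(c)]
  The averages of $\xi_i^2$, $|\xi_i|$, and $\ind\{\xi_i>\pm k^{-1/4}\}$ over any run of length at least $\sqrt k$ are within $k^{-1/5}$ of their expectations. Besides, $\Gamma\ge c$.
\end{enumerate}
For $L=k^{\epsilon}$ with any fixed $\epsilon>0$, this follows from the Chernoff and Marcinkiewicz--Zygmund inequalities and the union bound. It remains to let $\epsilon\to0$ slowly. Set
\[
  \theta:=L^2k^{-1/3},\qquad K:=\lceil L^3k^{2/3}\rceil,\qquad H:=[r-2\theta,r+2\theta],
\]
\[
  J:=\{s:|F(s)|\le5mL\},\qquad N_*:=\min_{s\in J}N(s).
\]

On $\Omega_0$ all $|Y_i|\le L$. So Winsorization changes at most $2m$ calibration labels, each by at most $2L$, and it changes $F$ by at most $4mL$. Hence $f_y\in J$ for all $y$. The next two facts hold on $\Omega_0$ for both the original and the Winsorized calibration labels, and for any test label in $[-5mL,5mL]$.
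\begin{enumerate}
\item[(L1)]
  For every $u\in I$, the examples with base prediction at least $u$ have fitted value at least $u-\theta$, and those with base prediction at most $u$ have fitted value at most $u+\theta$. In particular, $J\subseteq[r-\theta,r+\theta]$ if $r\in I$.
\item[(L2)]
  If $r\in I$, then $a(s)<K$ and $b(s)<K$ for all $s\in H$.
\end{enumerate}
For the lower bound in (L1), apply the max-min formula \citep[Sect.~1.2]{BBBB72} with the left end at the first base prediction above $u-k^{-1/3}$. Each average involved has $j\ge ck^{2/3}$ terms and is at least $u-k^{-1/3}-CL/\sqrt j\ge u-\theta$. The upper bound is symmetric. For (L2), property (a) gives $r_i^+-r\ge ci/k$ for $i\ge K/2$. So for $j\ge K$ and $s\in H$,
\[
  \sum_{i\le j}(s-Y_i^+)\le2\theta j-cj^2/k+CL\sqrt j<0,
\]
and similarly on the other side. Notice also that, by (a), if $r\in I$ there are at least $2K$ calibration examples on each side of $r$ within distance $CK/k$.

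\begin{lemma}\label{lem:anti}
  Condition on the base predictions, assuming that they satisfy {\rm(a)} and $r\in I$. The following bounds hold uniformly.
  \begin{enumerate}
  \item[(i)]
    For $s\in H$, $u\in\R$, and $t\ge1$, we have $\Prob(A(s)\in[u,u+t])\lesssim tk^{-1/3}$, and the same is true for $B$.
  \item[(ii)]
    For $0\le t\le\theta$, we have $\Prob(\Omega_0,\ \dist(s_j^\pm,J)\le t)\lesssim(1+tK)k^{-1/3}$. This probability is $0$ for $j\ge K$.
  \item[(iii)]
    For $k^{1/3}\le x\le k^{2/3}$, we have $\Prob(\Omega_0,\ N_*\le x)\lesssim x^{3/2}/k$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) It suffices to consider $t=1$. Suppose $\Omega_0$ holds and $A(s)\in[u,u+1]$. By (L2), the walk $\sum_{i\le j}(s-Y_i^+)$ first reaches $[u,\infty)$ before time $K$, and it does not rise by more than $1$ above its value at that time during the next $K$ steps. Each of these steps is at least $-\xi_i-\beta$, where $\xi_i$ is the corresponding noise and $\beta:=CK/k$. By the strong Markov property, it is enough to bound
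  \[
    \pi_0:=\Prob\Bigl(\max_{0\le j\le K}T_j\le1\Bigr),
    \qquad\text{where }T_j:=-\sum_{i\le j}(\xi_i+\beta).
  \]
  By time reversal, $T_j-\min_{0\le i\le j}T_i\le1$ with probability at least $\pi_0$, for every $j\le K$. Choose a constant $j_0$ such that $c_0:=\Prob(\xi_1+\dots+\xi_{j_0}\ge2)>0$. In each stretch of $j_0$ steps up to time $K$, the running minimum of $T$ falls by at least $1$ with probability at least $c_0\pi_0$. So, by Doob's inequality,
  \[
    c_0\pi_0\lfloor K/j_0\rfloor\le\E\Bigl(-\min_{0\le j\le K}T_j\Bigr)\le\beta K+2\sigma\sqrt K,
  \]
  which gives $\pi_0\lesssim k^{-1/3}$. The argument for $B$ is symmetric.

  (ii) On this event for $s_j^+$ we have $s_j^+\in H$. By (L2), $j<K$ and $|F(s_j^+)|\le5mL+2Kt$. Given the labels $Y_i^+$, this confines $B(s_j^+)$ to a fixed interval of length $\lesssim1+tK$. Since $B$ is independent of those labels, (i) applies. The case of $s_j^-$ is symmetric.

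  (iii) Suppose $N(s)\le x$ for some $s\in J$. Then $A(s)\le\theta x+L\sqrt x\le2L^2\sqrt x$. Divide $H$ into $\lceil4\theta x\rceil\lesssim xk^{-1/3}$ equal cells, and let $[s',s'']$ be a cell containing $s$. Its length is at most $1/x$, so $A(s)-A(s')$ and $B(s)-B(s'')$ both lie in $[0,1]$. Therefore,
  \[
    A(s')\le2L^2\sqrt x\quad\text{and}\quad|A(s')-B(s'')|\le CL.
  \]
  For a fixed cell this has probability $\lesssim\sqrt x\,k^{-1/3}\cdot k^{-1/3}$, by (i) and the independence of $A$ and $B$. It remains to sum over the cells.
\end{proof}

\paragraph{The stable event}
Let $\Omega_1$ be the event that $\Omega_0$ holds, $r\in I$, and the following three conditions are satisfied:
\begin{itemize}
\item $N_*\ge k^{0.54}$;
\item $\max_JN\le N_*+2\lceil k^{0.52}\rceil$;
\item none of the $K$ nearest calibration examples on either side of $r$ has one of the $m+1$ smallest or $m+1$ largest calibration labels.
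\end{itemize}

\begin{lemma}\label{lem:stable}
  We have $\Prob(r\in I,\ \Omega_1^{\mathrm c})\le k^{-0.18}$. On $\Omega_1$, for all $y$ and $\tilde y$,
  \begin{equation}\label{eq:linear}
    f_y-f_{\tilde y}=\bigl(1+O(k^{-0.02})\bigr)\frac{y'-\tilde y'}{N_*}.
  \end{equation}
  Moreover, $\delta_k=(1+o(1))\E(1/N_*;\Omega_1)=k^{-2/3+o(1)}$, and for any events $\Omega$ of probability $O(k^{-c})$,
  \begin{equation}\label{eq:small}
    \E(W;\,r\in I,\ \Omega)+\E(1/N_*;\,\Omega_1\cap\Omega)=o(\delta_k).
  \end{equation}
\end{lemma}

\begin{proof}
  Work on $\Omega_0\cap\{r\in I\}$. The first condition fails with probability $\lesssim k^{-0.19}$, by Lemma~\ref{lem:anti}(iii). If the second fails, $a$ or $b$ varies by more than $\lceil k^{0.52}\rceil$ on $J$. Then $J$ contains some $s_j^\pm$ with $j$ a multiple of $\lceil k^{0.52}\rceil$, which by Lemma~\ref{lem:anti}(ii) has probability $\lesssim k^{2/3-0.52}k^{-1/3}\le k^{-0.186}$. If the third fails, $r$ is within $CK/k$ of one of $2m+2$ points determined by the calibration set, which has probability $\lesssim k^{-1/3}$. This proves the first statement.

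  By (L2) and the third condition, on $\Omega_1$ Winsorization does not change the functions $A$, $B$, $a$, and $b$ on $H$. So $f_y=F^{-1}(y')$. As $F'=(1+O(k^{-0.02}))N_*$ on $J$, we obtain \eqref{eq:linear}. In particular, $W=(1+o(1))\Gamma/N_*$ on $\Omega_1$.

  On $\Omega_0\cap\{r\in I\}$, the width $W$ is at most the length of $J$, which is at most $\min(2\theta,10mL/N_*)$. Apply Lemma~\ref{lem:anti}(iii) to $N_*\le k^{1/3}$ and to each dyadic range of $N_*$ between $k^{1/3}$ and $k^{2/3}$. This gives $\E(W^{3/2};r\in I)\lesssim1/k$. By H\"older's inequality, for any event $\Omega$,
  \[
    \E(W;\,r\in I,\ \Omega)\lesssim k^{-2/3}\Prob(\Omega)^{1/3}.
  \]
  On the other hand, $\E(1/N_*;\Omega_1)\ge\Prob(\Omega_1)/(2K)=k^{-2/3-o(1)}$. The remaining statements follow, since $W\le\Gamma$ always and $\Gamma\ge c$ on $\Omega_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

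The bound on $\E D$ is part of Lemma~\ref{lem:width}. By Lemmas~\ref{lem:width} and~\ref{lem:stable}, the contribution of $\Omega_1^{\mathrm c}$ to $\E(V;r\in I)$ is at most $o(\delta_k)+Chk^{-0.18}=o(\delta_k)$.

Now assume $\Omega_1$. All estimates below are uniform over this event and over $y$. The test example's block has size $N_y=(1+O(k^{-0.02}))N_*$. Deleting a calibration example in this block does not change the thresholds of Winsorization. Deleting the test example may change them, but leaves the other labels in the block unclipped. So each $\ell_i$ is the mean of the other $y_j$ in the block, and
\[
  d_i=\frac{e_i}{N_y-1}.
\]

We have $|e_i|\le2L$ throughout the block, and $|e_i-\xi_i|\le CK/k+\theta\le k^{-1/4}$ for the calibration examples in it. By property (c) of $\Omega_0$ and $\Prob(\xi=0)=0$,
\[
  \av_ie_i^2\to\sigma^2,\qquad\hat\alpha\to\alpha,\qquad\hat p\to p:=\Prob(\xi>0).
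\]
Both $\Delta$ and $W$ are $O(Lk^{-0.54})=o(h)$. So the block is regular, and $\kappa_y=\kappa_y^+=(\rho+o(1))/N_*$.

By \eqref{eq:linear}, the quantity $f_y-d_n=f_y-(y'-f_y)/(N_y-1)$ varies with $y$ by only $O(Lk^{-0.02}/N_*)=o(1/N_*)$. Since $\psi_n$ is either $1-p+o(1)$ or $-p+o(1)$, we have
\[
  \sup_yt_y-\inf_yt_y\le\frac{\rho+o(1)}{N_*}.
\]
The error term in Lemma~\ref{lem:width} is $o(1/N_*)$, because $\Delta=o(h)$ and $h^2=o(1/k)$. Hence $\E(V;\Omega_1)\le(\rho+o(1))\E(1/N_*;\Omega_1)=(\rho+o(1))\delta_k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $S$ be the universal selector, and let $\xi$ be the noise of the test example.

\paragraph{Test functions may depend on the bag}
Fix examples $z_1,\dots,z_n$ and a bounded measurable $g$. Under the distribution that gives weight $w_i$ to $z_i$, the expectation of $g(S)(Y'-S)$ is a homogeneous polynomial in $w_1,\dots,w_n$. It vanishes on the simplex, and so its coefficient of $w_1\cdots w_n$ is zero. This coefficient is the sum of $\E_\omega(g(S)(Y'-S))$ over all orderings of $z_1,\dots,z_n$. Therefore,
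\begin{equation}\label{eq:bag}
  \E\bigl(g(S)(Y'-S)\bigr)=0
\end{equation}
even when $g$ depends on the bag of the $n$ examples, provided the integrand is integrable.

\paragraph{The test function}
We may assume $\epsilon\le0.1$. Set $\eta:=k^{-1/3-\epsilon/2}$ and $q:=\lceil k^{2/3-\epsilon/4}\rceil$, and let $I'$ be $I$ shortened by $k^{-\epsilon}$ at each end. Call an example \emph{marked} if its base prediction lies in $I'$ and its rank among the $n$ base predictions is a multiple of $q$. For a postulated label $y$, let $\Lambda_y$ be the set of fitted values of the marked examples, after Winsorization. Set
\[
  g_y(s):=\bigl(2\eta-\dist(s-\eta,\Lambda_y)\bigr)_+.
\]
This function is $1$-Lipschitz, takes values in $[0,2\eta]$, and vanishes at distance more than $3\eta$ from $\Lambda_y$. The function $g_Y$ depends only on the bag, and $|g_Y(S)(Y'-S)|\le2\eta(\Gamma+3\eta)$. So \eqref{eq:bag} holds for $g_Y$.

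If $\Omega_0$ holds, $r\notin I$, and $g_Y(S)\ne0$, then (L1) implies $D\ge k^{-\epsilon}-2\theta-3\eta\ge k^{-\epsilon}/2$. By Markov's inequality this has probability $O(k^{-1/3})$. So the contribution of $r\notin I$ to \eqref{eq:bag} is $\lesssim\eta k^{-1/3}$ in absolute value, and hence $o(\delta_k)$.

For $r\in I$, write $Y'-S=\xi+(Y'-Y)+(r-S)$. On $\Omega_0$ we have $|r-S|\le\theta+D$. The event $Y\notin[Y_{(m+1)},Y_{(k-m)}]$ has probability $O(1/k)$, and so, by H\"older's inequality,
\begin{equation}\label{eq:extreme}
  \E\bigl((1+|Y'-Y|)(1+|\xi|);\ Y\notin[Y_{(m+1)},Y_{(k-m)}]\bigr)\lesssim1/k.
\end{equation}
Therefore, \eqref{eq:bag} gives $\E(g_Y(S)\xi;\,r\in I)=o(\delta_k)$.

Set $y_0:=Y_{(m+1)}$. The noise $\xi$ is independent of $(r,V,g_{y_0}(M))$, and $|g_Y(S)-g_Y(M)|\le V/2$. Hence
\begin{equation}\label{eq:key}
  \frac{\alpha}{2}\E(V;\,r\in I)\ge\E\bigl((g_{y_0}(M)-g_Y(M))\xi;\ r\in I\bigr)-o(\delta_k).
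\end{equation}

\paragraph{Evaluating the right-hand side}
Let $\Omega_2$ be the event that $\Omega_1$ holds and:
\begin{itemize}
\item $r$ is at distance at least $2k^{-\epsilon}$ from the ends of $I$;
\item $N_*\ge q$;
\item $D\le\eta/2$;
\item $\dist(s_j^\pm,J)>4\eta$ for every marked calibration example.
\end{itemize}
On $\Omega_1$, the first and third conditions fail with probabilities $O(k^{-\epsilon})$ and $O(k^{-\epsilon/2})$. By Lemma~\ref{lem:anti}, the second fails with probability $\lesssim k^{-3\epsilon/8}$, and the fourth with probability $\lesssim(K/q)\,\eta Kk^{-1/3}\lesssim k^{-\epsilon/4}$. So \eqref{eq:small} applies to $\{r\in I\}\setminus\Omega_2$. Notice that $\Omega_2$ is determined by the calibration set, $X$, and $\omega$.

First consider the part of the expectation in \eqref{eq:key} outside $\Omega_2$. If $Y\in[Y_{(m+1)},Y_{(k-m)}]$, the Winsorized calibration labels are the same for $Y$ and $y_0$. By \eqref{eq:clipped}, no fitted value then differs by more than $|f_Y-f_{y_0}|\le W$ between the two fits, and so $|g_{y_0}(M)-g_Y(M)|\le W$. By \eqref{eq:small} and \eqref{eq:extreme}, this part is $o(\delta_k)$.

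Now assume $\Omega_2$, and let $y$ be arbitrary. By the first two conditions, the test example's block contains a marked example, and so $f_y\in\Lambda_y$. By \eqref{eq:clipped}, any other point of $\Lambda_y$ is a one-sided fitted value of a marked calibration example. If it lies in the interior of $H$, it is not affected by Winsorization, since $a$ and $b$ are not. So, by the fourth condition, no other point of $\Lambda_y$ is within $4\eta$ of $f_y$. Finally, $|M-f_y|\le W+D\le\eta$. It follows that $g_y(M)=\eta+M-f_y$, and by \eqref{eq:linear},
\[
  g_{y_0}(M)-g_Y(M)=f_Y-f_{y_0}=\frac{Y'-y_0+o(1)}{N_*},
\]
uniformly on $\Omega_2$. By \eqref{eq:extreme}, we may replace $Y'$ by $Y=r+\xi$ when this is substituted into \eqref{eq:key}. Averaging over $\xi$ shows that the contribution of $\Omega_2$ is
\[
  (\sigma^2+o(1))\E(1/N_*;\Omega_2)+o(\delta_k)=(\sigma^2+o(1))\delta_k.
\]
Dividing \eqref{eq:key} by $\alpha/2$ completes the proof. \qed

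\subsection{Proof of Corollary~\ref{cor:ratio}}

By Theorems~\ref{thm:validity}--\ref{thm:lower}, $\E(V;r\in I)=(\rho+o(1))\delta_k$. By \eqref{eq:small}, events of probability $O(k^{-c})$ can be ignored in both $\E(W;r\in I)$ and $\delta_k=\E(W/\Gamma;r\in I)$. For unbounded labels, $\Gamma$ exceeds any given constant outside such an event. For Gaussian labels, $\Gamma/\sqrt{8\var Y\ln k}$ is within any given distance of $1$ outside such an event, and $\rho=\sqrt{2\pi}\,\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:no-objects}}

\paragraph{The upper bound}
The sign IVAR is equivariant under translations, so assume $\mu=0$. There is one block, of size $n$, and all probabilities refer to $P_k$. Set
\[
  U:=\max(|Y_{(m)}|,|Y_{(k-m+1)}|),\qquad u_k:=\sqrt k/\ln^2k.
\]
Changing $y$ changes at most $2m+1$ Winsorized labels, and so $W\le CU/k$. If $U>u$, at least $m$ labels exceed $u$ in absolute value; hence $\Prob(U>u)\le(Cku^{-\gamma})^m$. Since $m(\gamma/2-1)>1/2$, we get $\Prob(U>u_k)=O(k^{-1/2})$ and $\E(U;U>u_k)=o(1)$.

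Let $\Omega$ be the event that $U\le u_k$, that all $|Y_i|\le k^{3/4}$, and that the empirical distribution function and the empirical means of $Y_i$ and $|Y_i|$ are within $k^{-1/4}$ of their expectations. By the Chebyshev and Dvoretzky--Kiefer--Wolfowitz inequalities, $\Prob(\Omega^{\mathrm c})=O(k^{-1/2})$. So Lemma~\ref{lem:width} gives
\[
  \E(V;\Omega^{\mathrm c})\le\frac Ck\E(U;U>u_k)+C\Bigl(\frac{u_k}{k}+h\Bigr)\Prob(\Omega^{\mathrm c})=o(1/k).
\]

On $\Omega$, uniformly in $y$, we have $f_y\to0$, $\hat\alpha\to\alpha$, $\hat p\to P((0,\infty))$, and $|e_i|\le2u_k$. Also, with $\Sigma:=\frac1k\sum_{i\le k}Y_i^2$,
\[
  \av_ie_i^2\le\av_iy_i^2\le\Sigma+(2m+1)u_k^2/k=\Sigma+o(1).
\]
Write $\ell_i=f_y-e_i/k+\chi_i$. Deleting example $i$ can change the thresholds of Winsorization only if it is among the first or last $m+1$ in a fixed sorting of the labels. So $\chi_i=0$ for all but $2m+2$ indices, and $\chi_i=O(u_k/k)$ for those. This has three consequences.

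First, $\Delta$ is $O(u_k/k)=o(h)$, as is $W$, and so the block is regular. Second, $f_y-d_n=\ell_n-\av_i\chi_i=\ell_n+o(1/k)$, where $\ell_n$ does not depend on $y$. Third, both $\kappa_y$ and $\kappa_y^+$ equal $2\av_ie_i^2/(\hat\alpha k)+o(1/k)$. By Lemma~\ref{lem:width}, on $\Omega$,
\[
  k\E_\omega V\le(1+o(1))\,\frac{2\Sigma}{\alpha}+o(1).
\]
It remains to notice that $\E\Sigma\to\sigma^2$.

\paragraph{The lower bound}
Fix $\epsilon\in(0,1)$ and $\lambda>0$. Let $\mathcal P_\epsilon$ be the set of distributions $P'$ with $\sup|dP'/dP-1|\le\epsilon$. Take $P'\in\mathcal P_\epsilon$, with mean $\mu'$ and mean absolute deviation $\alpha'$, and let $S$ be a selector that is calibrated under $P'$.

At least half of the calibration labels are at most $Y_{(k-m+1)}$, and at least half are at least $Y_{(m)}$. Therefore,
\[
  |Y'-Y|\le\Bigl(|Y|+\frac2k\sum_{i\le k}|Y_i|\Bigr)\ind\{Y'\ne Y\}.
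\]
By H\"older's inequality, $\E|Y'-Y|\le Ck^{-1+1/\gamma}=o(k^{-1/2})$, uniformly over $\mathcal P_\epsilon$.

Let $g(s)$ be $\sqrt k(s-\mu')$ clipped to $[-\lambda,\lambda]$. By calibration, and since $(M,V)$ is independent of $Y$,
\begin{align*}
  \E g(S)^2&\le\sqrt k\E\bigl(g(S)(S-\mu')\bigr)=\sqrt k\E\bigl(g(S)(Y'-\mu')\bigr)\\
  &=\sqrt k\E\bigl((g(S)-g(M))(Y-\mu')\bigr)+o(1)\le\frac{\alpha'}{2}\,k\E V+o(1).
\end{align*}
As $g(M)^2\le g(S)^2+\lambda\sqrt k\,V$, we obtain, uniformly over $\mathcal P_\epsilon$,
\begin{equation}\label{eq:risk}
  \E\min\bigl(k(M-\mu')^2,\lambda^2\bigr)\le\Bigl(\frac{\alpha'}{2}+\frac{\lambda}{\sqrt k}\Bigr)k\E V+o(1).
\end{equation}

Unlike $S$, the midpoint $M$ is an estimator of $\mu'$. Let $w$ be a bounded function with $\E_Pw(Y)=0$ and $\E_Pw(Y)^2=1$. The family $(1+tw)\,dP$ is differentiable in quadratic mean at $t=0$, with Fisher information $1$, and its mean has derivative $\sigma_w:=\E_P(Yw(Y))$. We apply the local asymptotic minimax theorem \citep[Theorem~8.11]{V98} to this family and the bowl-shaped loss $\min(x^2,\lambda^2)$. It gives, for any sequence of estimators $M$,
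\[
  \liminf_k\sup_{P'\in\mathcal P_\epsilon}\E_{P'}\min\bigl(k(M-\mu')^2,\lambda^2\bigr)\ge\E\min(\sigma_w^2Z^2,\lambda^2),
\]
where $Z$ is standard Gaussian. (Randomized estimators are covered by attaching an independent uniform variable to each observation.)

Combine this with \eqref{eq:risk}, let $\lambda\to\infty$, and let $w(Y)$ approach $(Y-\mu)/\sigma$ in $L^2(P)$. The result is
\[
  \liminf_k\sup_{P'\in\mathcal P_\epsilon}k\E_{P'}V\ge\frac{2\sigma^2}{\sup_{P'\in\mathcal P_\epsilon}\alpha'}.
\]
The right-hand side tends to $\rho$ as $\epsilon\to0$. Letting $\epsilon\to0$ sufficiently slowly with $k$ gives the required local sequence. \qed

\end{document}
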